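# Lower bounds on the number of equilibrium relations in the achievable region approach to queues with changeover times

Claude

*Autonomous unpublished manuscript*

## Abstract

The achievable region approach bounds the optimal holding cost of a queueing system by optimizing subject to equilibrium relations. With one server, $n$ classes and no changeover times, $O(n^2)$ relations give the exact optimum for all linear holding costs. We ask how many are needed when changeovers take time. The relations may come from arbitrary functions, of polynomial growth, of the server's position and the queue lengths. They may be tailored to the system but not to the cost vector, and all valid moment inequalities are granted for free. For explicit polling systems with any prescribed load $\rho\in(0,1)$ we prove that: (1) any $k$ relations miss the optimum by a factor $\Omega(n/\log^2 2k)$ for some cost vector, so a constant factor requires $2^{\Omega(\sqrt n)}$ relations; (2) with three classes and changeover times $1$ and $T$, the factor is $\Omega(\sqrt{\log T/(k\log\log T)})$; (3) on the cost vectors used in the proofs, both bounds are nearly attained; (4) on the same cost vectors, $O(n^2)$ relations give a constant factor if they may also involve counters of recent arrivals.

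## 1 Introduction

We study how well the achievable region approach can bound the optimal holding cost of a multiclass single-server queue with changeover times. Without changeover times the approach is exact and compact. The $O(n^2)$ relations generated by quadratic functions of the queue lengths determine the optimum for every cost vector (see Klimov (1974) and Bertsimas, Paschalidis and Tsitsiklis (1994, 1995)).

Bertsimas and Niño-Mora (1999), henceforth BN, extended the approach to positive changeover times. Their strongest bound for dynamic policies combines $O(n^3)$ equilibrium relations with semidefinite constraints. Related work gives bounds for static policies (Boxma, Levy and Weststrate (1991), Lan and Olsen (2006)) and asymptotically optimal controls (Hu, Dong and Perry (2022)). The standard way to tighten a relaxation like that of BN is to add relations, generated by higher powers, piecewise quadratics, exponentials or indicators. For other models, see Morrison and Kumar (1999), de Farias and Van Roy (2003), Veatch (2015) and Kuntz et al. (2019).

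We prove limits on every improvement of this kind in which the relations are fixed before the cost vector, as they are in a description of the performance region. In a system with two families of classes, no feedback and polynomially bounded data, polynomially many relations leave a gap $\Omega(n/\log^2 n)$. A constant gap requires $2^{\Omega(\sqrt n)}$ of them. Even with three classes, no bounded number of relations gives a gap that is bounded uniformly in the data.

We know of no earlier lower bound on the number of relations for this model. Hardness results for queueing control (Papadimitriou and Tsitsiklis (1999)) and size bounds for linear programs (Yannakakis (1991), Braun et al. (2015)) do not imply one, because our relaxations need be neither tractable nor polyhedral.

The idea is as follows. Suppose that a set $S$ of distant queues is expensive. To certify that the server must travel there often, a dual solution must grow quickly while the queues in $S$ are empty. The cost of one trip caps its size. It must therefore imitate the indicator that $S$ meets the set of nonempty queues, and no space of small dimension can do this for all $S$. For this last step we adapt the method of Razborov (2003) for set disjointness, which combines the trace norm with polynomial approximation.

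Section 2 defines the relaxations and the test systems, and Section 3 estimates their optimal costs. Section 4 extracts a bounded function with positive drift from any relaxation. Sections 5 and 6 prove the two lower bounds, and Section 7 nearly matches them. Section 8 concludes.

## 2 The model: relaxations from equilibrium relations

We use the model of BN, specialized to deterministic service and changeover times and no feedback. Jobs of class $j\in\{1,\dots,n\}$ arrive in independent Poisson streams with rates $\alpha_j$. At a decision epoch the *state* is $s=(i,\ell)$, where $i$ is the server's position and $\ell\in\mathbb Z_+^n$ lists the queue lengths. The server then starts an *operation*: the service of an $i$-job, if $\ell_i\ge1$, or a changeover to another queue.

Policies are nonanticipative, nonpreemptive and nonidling, and have a steady state with a finite vector $x$ of mean queue lengths. For $c\ge0$, let $Z^*(c)$ be the infimum of $c\cdot x$ over these policies.

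**The relaxations.** Let $\omega$ range over pairs of a state and an operation available in it. Write $\tau(\omega)$ for the duration of the operation and $\ell(\omega)$ for the initial queue lengths. If $\mu(\omega)$ is the rate at which a policy uses $\omega$, then

$$\sum_\omega\mu(\omega)\tau(\omega)=1,\qquad x=\sum_\omega\mu(\omega)\Big(\tau(\omega)\ell(\omega)+\tfrac12\tau(\omega)^2\alpha\Big).\tag{1}$$

A *test function* is a real function $h$ of the state with at most polynomial growth. Let $\mathcal Ah(\omega)$ be the expected change of $h$ over the operation. The *equilibrium relation* generated by $h$ is

$$\sum_\omega\mu(\omega)\,\mathcal Ah(\omega)=0.\tag{2}$$

Let $F$ be a linear space of test functions, of finite dimension $k\ge1$. Define $Z_F(c)$ as the infimum of $c\cdot x$ over all measures $\mu\ge0$, with finite moments of every order, that satisfy (1) and satisfy (2) for all $h\in F$. We call $k$ the *number of relations* and $Z^*(c)/Z_F(c)$ the *gap* at $c$.

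**Remarks.**

1. Since $\mu$ is a measure on actual states, its moments obey every valid semidefinite or integrality constraint. Hence a program that combines the relations of $F$ with any such constraints has value at most $Z_F(c)$.

2. Let $F$ consist of the functions that are polynomials of degree at most two in $\ell$ at each position. Then $k=O(n^3)$, and the bounds $\underline Z_{linear}$ and $\underline Z_{nonconvex}$ of BN are at most $Z_F$. Indeed, their constraints (46), (49) and (50) restate (1). Their (51), (52) and (53) express (2) for the indicator of a position multiplied by $1$, $\ell_j$ and $\ell_j\ell_l$. Their (47) is (2) for $\ell_j\ell_l$, and the remaining constraints fall under Remark 1. (We read the diagonal cases of (53) with their Poisson variance terms corrected.)

**The test systems.** Fix $\rho\in(0,1)$. Throughout, $C$ and $\kappa$ denote positive constants that depend only on $\rho$ and may change from line to line. The integer $M$ is sufficiently large in terms of $\rho$, and $\log$ has base two.

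For $1\le m\le M$, the system $\mathcal S(M,m)$ has $n=m+2$ classes. Classes 1 and 2 are *local*, and those in $\mathcal R=\{3,\dots,n\}$ are *remote*. Put

$$T=M^4,\qquad \varepsilon=M^{-6},\qquad\text{so that}\quad \varepsilon T^2=M^2.$$

- Every service takes time $\beta$, the least even integer with $\beta\ge4/(1-\rho)$.
- A changeover takes time $1$ within either family and time $T$ between the families.
- Each remote class has arrival rate $\varepsilon$. Each local class has arrival rate $\Lambda/2$, where $\Lambda=\rho/\beta-m\varepsilon\ge\kappa$.

The load is exactly $\rho$, and the changeover times form a metric.

For $S\subseteq\mathcal R$ and real $b\in[1,M/m]$, define the cost vector $c=c^{S,b}$ by

$$c_1=c_2=1,\qquad c_j=\theta:=M^2|S|/b^2\quad(j\in S),\qquad c_j=0\quad(j\in\mathcal R\setminus S).$$

We write $z\in\mathbb Z_+^{\mathcal R}$ for a vector of remote queue lengths and identify it with $(0,0,z)$. Let $z(S)=\sum_{j\in S}z_j$, and similarly for other vectors. Put $|z|=z(\mathcal R)$ and $Q=\{z:|z|\le M\}$. Every $c=c^{S,b}$ satisfies

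$$c_j\le M^3,\qquad c\cdot\alpha\le2,\qquad c\cdot z\le T\quad(z\in Q).\tag{3}$$

Finally, the *drift* of a function $\varphi$ of $z$ is

$$\Delta\varphi(z)=\sum_{j\in\mathcal R}\big(\varphi(z+e_j)-\varphi(z)\big).$$

## 3 The optimal cost of the test systems

A *run* is a nonanticipative sequence of operations whose duration and initial queue lengths have finite moments of all orders. Each operation lasts at least one time unit. Dominated convergence therefore gives Dynkin's formula for every test function:

$$E\,h(s_{\rm end})-E\,h(s_{\rm start})=E\sum_{\omega\text{ in the run}}\mathcal Ah(\omega).\tag{4}$$

### 3.1 Three routines

*Clearing.* Start in state $(1,z+v)$, where $z\in Q$ and $v\in\mathbb Z_+^n$. Set aside the jobs in $z$, and handle all other jobs, including new arrivals, one at a time. For a class 1 job, serve it and then move $1\to2\to1$. For a job of class $j\ne1$, move to $j$, serve it and return. Stop in state $(1,z)$.

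A $j$-job occupies the server for time $w_j$, where $w_j=\beta+2$ for local $j$ and $w_j=\beta+2T$ for remote $j$.

**Lemma 1.** *Clearing is a run. Under any $c^{S,b}$, its expected holding cost is at most $CW(W+T)$, where $W=w\cdot v$.*

**Proof.** The duration $\Theta$ is an $M/G/1$ busy period with initial work $W$. The load of this queue is

$$\hat\rho=w\cdot\alpha\le\rho+2/\beta+2/M\le(3+\rho)/4,$$

and $\sum_j\alpha_jw_j^2\le CT$. Thus $\Theta$ has all moments, and

$$E\Theta=\frac{W}{1-\hat\rho},\qquad \operatorname{Var}\Theta=\frac{W\sum_j\alpha_jw_j^2}{(1-\hat\rho)^3}\le CWT.$$

A $j$-job that is present and not set aside accounts for at least $c_j$ units of unfinished work, because its final changeover is still to come. Unfinished work never exceeds $\Theta$. The cost is therefore at most $\Theta^2+(c\cdot z)\Theta$, and (3) completes the proof. ■

Let $A(t)$ be the vector of arrivals in an interval of fixed length $t$. Then $E(w\cdot A(t))^2\le t^2+CTt$. Hence clearing $v=A(t)$ has expected cost at most $Ct^2$ when $t\ge T$.

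*A local round.* Start at queue 1 with no local jobs. Move $1\to2\to1$ and then clear the local jobs only. The duration $\Theta\ge2$ is independent of the remote arrivals, has all moments, and satisfies $E\Theta^2\le C$. The local jobs incur a cost of at most $\Theta^2$.

*A fetch.* To fetch a remote $j$-job from position 3, move to $j$, serve the job and return. If $j=3$, simply serve it. This takes time $d_j$, where $d_3=\beta$ and $d_j=\beta+2$ otherwise.

### 3.2 The order of the optimal cost

**Proposition 1.** *For nonempty $S$ and $c=c^{S,b}$,*

$$\kappa M^2|S|/b\le Z^*(c)\le CM^2|S|/b.$$

*The upper bound also holds for $Z_F(c)$, for every $F$.*

**Proof.** *Lower bound.* We use a vacation argument in the manner of Fuhrmann and Cooper (1985). Fix a policy. A *home period* lasts from the server's arrival in the local family until it starts its next long changeover. The intervals between home periods are *absences*. Let $p$ be the fraction of time spent in home periods and $y$ their rate. Then $1-p\ge2Ty$.

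For remote $j$, let $R_j$ count the $j$-arrivals in the current home period, with $R_j=0$ during absences. Then $ER_j\le x_j$. Let $E^\circ$ denote expectation just before the end of a home period. Rate conservation for $R_j$ and $R_jR_l$ gives

$$yE^\circ R_j=\alpha_jp,\qquad yE^\circ[R_jR_l]=\alpha_jER_l+\alpha_lER_j+\mathbf 1\{j=l\}\alpha_jp.\tag{5}$$

Sum over $j,l\in S$ and use $E^\circ[R(S)^2]\ge(E^\circ R(S))^2$. This yields

$$x(S)\ge\tfrac12\big(\varepsilon|S|p^2/y-p\big).\tag{6}$$

The same argument, applied to local arrivals during absences, gives

$$x_1+x_2\ge\tfrac12\big(\Lambda(1-p)^2/y-(1-p)\big)\ge(1-p)(\Lambda T-\tfrac12).$$

Consequently

$$x_1+x_2\ge\tfrac12\Lambda T(1-p)\ge\Lambda T^2y.\tag{7}$$

If $p\le\frac12$, the cost is at least $\Lambda T/4$, and $T\ge M^2|S|$. If $y\ge\varepsilon|S|/(8b)$, the cost is at least $\Lambda M^2|S|/(8b)$. Otherwise (6) gives $x(S)\ge b/2$, and the cost is at least $\theta b/2=M^2|S|/(2b)$.

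*Upper bound.* Repeat the following cycle from state $(1,0)$. Perform $K=\lceil b/(\varepsilon|S|)\rceil$ local rounds, and let $J$ be the number of remote jobs then present. Move to queue 3, fetch these $J$ jobs, return to queue 1 and clear the system.

The total duration of the rounds has second moment at most $CK^2$. Their expected cost is thus at most

$$C(K+\theta\varepsilon|S|K^2)\le CK(1+\theta b).$$

Since $m\varepsilon K\le2M$, we have $EJ^2\le CM^2$. The trip has length $t\le2T+(\beta+2)J$. Given the state at its start, its expected cost is at most $t(M^3J+2t)$, and that of the final clearing is at most $Ct^2$. Together they contribute at most $CT^2$ in expectation.

A cycle lasts at least $2K$, so the average cost is at most

$$C(1+\theta b+T^2/K)\le CM^2|S|/b.$$

Each cycle is a run. By (4), the rates of this policy are feasible for every $F$. ■

**Remark.** The lower bound uses only (5) and its local analogue, the inequalities $0\le ER_j\le x_j$ and $1-p\ge2Ty$, and the positive semidefiniteness of two Palm moment matrices. After the Palm moments are multiplied by $y$, these constraints form a semidefinite program with $O(n^2)$ equations. They do not depend on $S$ or $b$, and the program has a constant gap at every $c^{S,b}$ with $S\neq\emptyset$. However, the counters $R_j$ are not functions of the state. Theorem 1 will show that doing without them is exponentially expensive.

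## 4 From relaxations to bounded functions with positive drift

Both lower bounds rest on the following reduction.

**Proposition 2.** *There is a constant $C_0=C_0(\rho)\ge1$ with the following property. For each system $\mathcal S(M,m)$ there is a linear map $h\mapsto D_h$, from test functions to functions on $Q$, such that for every $F$ and every $c=c^{S,b}$ some $h\in F$ satisfies:*

(a) *$|D_h|\le C_0$ on $Q$;*

(b) *whenever $|z|<M$ and the right-hand side is positive,*

$$\Delta D_h(z)\ge\frac{Z_F(c)-c\cdot z-C_0}{M^2}.$$

The map does not depend on $c$. The functions obtained for all cost vectors therefore lie in one space of dimension at most $k$. We first establish the duality that the proof needs.

**Lemma 2.** *If $g<Z_F(c)$, there is $h\in F$ such that every run, of duration $\Theta$, satisfies*

$$E\,h(s_{\rm start})\le E\big[\text{holding cost}-g\Theta+h(s_{\rm end})\big].\tag{8}$$

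**Proof.** Every pair $\omega$ occurs with positive probability in some run from $(1,0)$ to $(1,0)$. To see this, reach its position by one or two changeovers, perform its operation if the queue lengths match, return to queue 1 and clear the system. By (4), it follows that $\mathcal Ah\ge0$ implies $\mathcal Ah=0$.

Let $f(\omega)$ be the expected holding cost of $\omega$ minus $g\tau(\omega)$. Let $\mathcal K\subseteq\mathbb R\times F^*$ be the convex cone generated by the vectors $(f(\omega),\,h\mapsto\mathcal Ah(\omega))$. The point $(-1,0)$ is not in $\mathcal K$. Otherwise, after normalization, a finitely supported feasible measure would have cost below $g$.

If $(-1,0)$ lies outside the linear span of $\mathcal K$, then $f+\mathcal Ah=0$ for some $h\in F$. If it lies in the span, separation within the span gives $\lambda\ge0$ and $h\in F$ such that $\lambda f+\mathcal Ah$ is nonnegative and not identically zero. The first paragraph excludes $\lambda=0$.

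In both cases some $h\in F$ has $f+\mathcal Ah\ge0$. Sum this inequality along the run and apply (4). ■

**Proof of Proposition 2.** For $z\in Q$ let

$$t(z)=T+(\beta+2)M-\sum_{j\in\mathcal R}d_jz_j.$$

Then $t(z)-T$ is a nonnegative even integer, and $t(z)\le2T$. Define

$$H(z)=h(1,z),\qquad V(z)=E\,h\big(3,z+A(t(z))\big),\qquad D_h=(H-V)/T^2.$$

If $Z_F(c)\le C_0$, take $h=0$. Otherwise take $h$ from Lemma 2 with $g=Z_F(c)-1\ge0$. We apply (8) to four runs, dropping the term $-g\Theta$ in the first three.

*Going out.* From $(1,z)$, shuttle between queues 1 and 2 for time $t(z)-T$ without serving, and then move to queue 3. The final state is distributed as $(3,z+A(t(z)))$. By (3), the expected cost rate is at most $CT$ throughout. Hence $H(z)\le V(z)+CT^2$.

*Coming back.* From $(3,z+A(t(z)))$, move to queue 1 and clear all jobs except those in $z$. By (3) and Lemma 1, $V(z)\le H(z)+CT^2$. This proves (a).

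*Fetching.* Let $|z|<M$. From $(3,z+e_j+A(t(z+e_j)))$, fetch one $j$-job. Since $t(z+e_j)+d_j=t(z)$, the final state has exactly the distribution that defines $V(z)$. Thus $V(z+e_j)\le V(z)+CT$, and

$$\Delta V(z)\le CmT.\tag{9}$$

*Waiting.* Let $|z|<M$, and perform a local round from $(1,z)$. Let $\Theta$ be its duration and $Y$ its vector of remote arrivals. The cost is at most $\Theta^2+(c\cdot z+c\cdot Y)\Theta$, and $E[(c\cdot Y)\Theta]\le2E\Theta^2$. Therefore

$$E[H(z+Y)-H(z)]\ge(g-c\cdot z)E\Theta-C.$$

When $|Y|\ge2$, Lemma 1 and (8) give

$$H(z+Y)-H(z)\le CT^2|Y|(|Y|-1).$$

These outcomes contribute at most $CT^2(m\varepsilon)^2E\Theta^2\le C$ to the expectation. The probability $\pi=P(Y=e_j)$ is the same for all remote $j$, and $0<\pi\le\varepsilon E\Theta$. Hence, for a constant $C_1$,

$$\pi\,\Delta H(z)\ge(g-c\cdot z-C_1)E\Theta.$$

When the right-hand side is nonnegative, this gives $\Delta H(z)\ge(g-c\cdot z-C_1)/\varepsilon$. Subtract (9) and divide by $T^2$. Since $\varepsilon T^2=M^2$ and $m/T\le M^{-2}$, part (b) follows for $C_0$ large enough. ■

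## 5 An exponential lower bound

In this section $m=M$, so $n=M+2$. We write $c^S=c^{S,1}$.

**Theorem 1.** *Consider the system $\mathcal S(M,M)$ and any space $F$ of test functions of dimension $k$. For a uniformly random $S\subseteq\mathcal R$,*

$$E\,Z^*(c^S)\ge\kappa M^3,\qquad E\,Z_F(c^S)\le CM^2\log^2(2k).$$

*In particular, the gap at some $c^S$ is at least $\kappa n/\log^2(2k)$.*

**Remarks.**

1. A gap of at most $\Gamma$ for all cost vectors requires $2k\ge2^{\kappa\sqrt{n/\Gamma}}$.

2. The dynamic bounds of BN have gap $\Omega(n/\log^2n)$ on this system. So does every strengthening of them by polynomially many relations of the form (2).

3. BN observe that flow conservation for sets of more than two classes adds nothing to their constraints. Nevertheless, a constant gap needs relations that couple many classes. Suppose that $F$ is spanned by any finite number of functions, each involving at most $d$ remote queues. For each such function, $D_h$ depends only on $t(z)$ and on $d$ coordinates of $z$. So the $D_h$ span a space of dimension at most $CM^{d+1}(M+1)^d$. Only this dimension enters the proof, and the gap is at least $\kappa n/(d\log n)^2$.

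The proof uses the following lemma.

**Lemma 3.** *For each $S\subseteq\mathcal R$, let $D_S:Q\to[-1,1]$ and $\gamma_S\ge0$ satisfy*

$$\Delta D_S(z)\ge\gamma_S\qquad\text{whenever } z(S)=0\text{ and }|z|<M.$$

*If the $D_S$ span a space of dimension at most $k$, then $E\gamma_S\le98\log^2(2k)$ for uniformly random $S$.*

**Proof.** Extend $D_S$ by zero outside $Q$. Encode $S$ by $\sigma\in\{-1,1\}^{\mathcal R}$, with $\sigma_j=1$ exactly for $j\in S$.

For $t\in[\frac18,\frac14]$, let $\nu$ be the Poisson distribution with mean $t$. For complex $\eta$, let $\zeta$ have mass $1-\eta$ at $0$ and mass $\eta$ at $1$. Define

$$P_{t,\eta}(\pm1,r)=\tfrac12\big(\nu(r)\pm(\zeta(r)-\nu(r))\big),\qquad r\in\mathbb Z_+,$$

$$\Phi(t,\eta)=\sum_{S,z}D_S(z)\prod_{j\in\mathcal R}P_{t,\eta}(\sigma_j,z_j).$$

The sum is finite, and $\Phi$ is a polynomial in $\eta$.

*Step 1: real $\eta$.* We have $2e^{-t}\ge1$ and $2te^{-t}\ge\frac1{10}$. So $P_{t,\eta}$ is a probability distribution for $0\le\eta\le\frac1{10}$, and $|\Phi|\le1$ there.

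*Step 2: complex $\eta$.* Let $|\eta|\le\frac1{10}$. Consider the matrix $U$ with entries $P_{t,\eta}(\pm1,r)/\sqrt{\nu(r)/2}$. It can be written as

$$U=\frac1{\sqrt2}\binom{1}{1}\big(\sqrt\nu\big)^{\top}+\frac1{\sqrt2}\binom{1}{-1}\Big(\frac{\zeta-\nu}{\sqrt\nu}\Big)^{\top}.$$

The two column vectors are orthonormal. The unit vector $\sqrt\nu$ is orthogonal to $(\zeta-\nu)/\sqrt\nu$, whose squared norm is

$$e^t\big(|1-\eta|^2+|\eta|^2/t\big)-1\le e^{1/4}(1.21+0.08)-1<1.$$

Thus $U$ has operator norm at most one, and so does $U^{\otimes M}$.

The matrix with entries $D_S(z)\prod_j\sqrt{\nu(z_j)/2}$ has Frobenius norm at most one and rank at most $k$. Its trace norm is therefore at most $\sqrt k$. Its entrywise pairing with $U^{\otimes M}$ is $\Phi$, so $|\Phi(t,\eta)|\le\sqrt k$.

*Step 3: the derivative in $\eta$.* By Cauchy's estimate, the coefficient of $\eta^i$ in $\Phi$ has modulus at most $10^i\sqrt k$. Truncate $\Phi$ at degree $d=\lfloor\log 2k\rfloor\ge1$. On $[0,\frac1{20}]$ the error is at most $2^{-d}\sqrt k\le1$, so the truncation is bounded by $2$ there.

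Markov's inequality states that a polynomial of degree $d$, bounded in modulus by $B$ on an interval of length $a$, has derivative bounded by $2Bd^2/a$ on that interval. Hence

$$|\partial_\eta\Phi(t,0)|\le80d^2.\tag{10}$$

*Step 4: the drift.* Direct differentiation gives

$$(\partial_t+\partial_\eta)P_{t,\eta}(\pm1,r)\big|_{\eta=0}=P_{t,0}(\pm1,r-1)-P_{t,0}(\pm1,r),$$

where $P_{t,0}(\pm1,-1)=0$. The product rule and summation by parts yield

$$(\partial_t+\partial_\eta)\Phi(t,0)=E\,\Delta D_S(z),$$

where the pairs $(\sigma_j,z_j)$ are independent with law $P_{t,0}$.

Under this law $S$ is uniform, $z(S)=0$ almost surely, and $|z|$ is Poisson with mean $Mt\le M/4$. Chebyshev's inequality gives $P(|z|\ge M)\le4/(9M)$. On that event we use $\Delta D_S\ge-2M$ and $\gamma_S\le\Delta D_S(0)\le2M$. It follows that

$$(\partial_t+\partial_\eta)\Phi(t,0)\ge E\gamma_S-2.$$

By Step 1, the average of $\partial_t\Phi(t,0)$ over $[\frac18,\frac14]$ is at most $16$. Together with (10), this gives $E\gamma_S\le18+80d^2\le98d^2$. ■

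**Proof of Theorem 1.** The first inequality follows from Proposition 1, since $E|S|=M/2$.

For each $S$, take $h\in F$ from Proposition 2, with $h=0$ if $Z_F(c^S)\le C_0$. Since $c^S\cdot z=0$ when $z(S)=0$, Lemma 3 applies to

$$D_S=D_h/C_0,\qquad\gamma_S=\frac{(Z_F(c^S)-C_0)^+}{C_0M^2}.$$

It gives $E\,Z_F(c^S)\le C_0+98C_0M^2\log^2(2k)$. ■

## 6 A lower bound for three classes

We now take $m=1$ and write $c^b=c^{\{3\},b}$ for $1\le b\le M$. Here the difficulty is that different costs call for batches of very different sizes.

**Theorem 2.** *In the three-class system $\mathcal S(M,1)$, every space $F$ of test functions of dimension $k$ satisfies*

$$\sup_{1\le b\le M}\frac{Z^*(c^b)}{Z_F(c^b)}\ge\kappa\sqrt{\frac{\log T}{k\log\log T}}.$$

We need a rank bound for nearly triangular matrices. Its proof is a zonotope version of the volume argument that bounds the eluder dimension of linear classes (Russo and Van Roy (2013)).

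**Lemma 4.** *Let $B$ be a real $N\times N$ matrix with $|B_{rt}|\le1$, $\sum_{t<r}|B_{rt}|\le1$ and $B_{rr}\ge\delta>0$ for all $r,t$. Then*

$$\operatorname{rank}B\ge\frac{\delta N}{4\ln(N+1)}.$$

**Proof.** Let $k'$ be the rank, and write $B_{rt}=p_r\cdot q_t$ with the $q_t$ spanning $\mathbb R^{k'}$. Define convex bodies by the Minkowski sums

$$K_0=\frac1N\sum_{t=1}^N[-q_t,q_t],\qquad K_r=K_{r-1}+[-q_r,q_r].$$

On $K_{r-1}$ the functional $p_r$ has modulus at most $2$. So every chord of $K_{r-1}$ parallel to $q_r$ has length at most $4/\delta$, in units of $q_r$. Adding the segment lengthens each such chord by $2$. By Fubini's theorem,

$$\operatorname{vol}K_r\ge(1+\delta/2)\operatorname{vol}K_{r-1}.$$

Since $K_N=(N+1)K_0$, we obtain $(1+\delta/2)^N\le(N+1)^{k'}$. Finally, $\ln(1+\delta/2)\ge\delta/4$. ■

**Proof of Theorem 2.** Let $G$ be the least number such that $G\ge1$ and $Z_F(c^b)\ge M^2/(Gb)$ for all $b$. By Proposition 1, the supremum in the theorem is at least $\kappa G$. We may therefore assume that $G\le\log M$.

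Put $N=\lfloor\frac12\log M\rfloor$ and $b_r=4G2^r$ for $1\le r\le N$. For large $M$ we have $b_r\le M$ and $C_0/M^2\le1/(4Gb_r)$. Let $D_r$ be the function that Proposition 2 gives for the cost $c^{b_r}$. For $0\le z<2^r$,

$$D_r(z+1)-D_r(z)\ge\frac1{Gb_r}-\frac z{b_r^2}-\frac{C_0}{M^2}\ge\frac1{2Gb_r}=\frac{2^{-r}}{8G^2}.$$

Set

$$B_{rt}=\frac{D_r(2^t)-D_r(2^{t-1})}{2C_0},\qquad 1\le r,t\le N.$$

This matrix has rank at most $k$ and entries of modulus at most one. In row $r$, the entries with $t\le r$ are nonnegative, and their sum telescopes to at most one. Also $B_{rr}\ge1/(32C_0G^2)$. Lemma 4 gives $G^2\ge\kappa N/(k\log N)$, which is the claim. ■

## 7 Relaxations that nearly attain the lower bounds

The next result shows that, for the cost vectors above, our analysis loses only logarithmic factors.

**Theorem 3.**

(a) *In $\mathcal S(M,M)$, for each integer $1\le d\le\sqrt M$, some $F$ of dimension at most $(M+1)^d+1$ has gap at most $CM/d^2$ at every $c^S$ with $S\ne\emptyset$.*

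(b) *In $\mathcal S(M,1)$, for each integer $k\ge1$, some $F$ of dimension at most $k+3$ has gap at most $C\sqrt{1+(\log T)/k}$ at every $c^b$.*

Thus, for a sufficiently large constant gap at these $c^S$, the least number of relations lies between $2^{\Omega(\sqrt n)}$ and $2^{O(\sqrt n\log n)}$.

We use the test functions

$$h_0=\mathbf 1\{i\le2\},\qquad h_1=\mathbf 1\{i\ge3\}(\ell_1+\ell_2),\qquad h_\varphi=\mathbf 1\{i\le2\}\varphi(z),$$

where $z$ is the remote part of $\ell$.

**Lemma 5.** *Let $u>0$ and $\gamma\ge M^{-2}$. Let $\varphi:\mathbb Z_+^{\mathcal R}\to[0,1]$ satisfy*

$$\Delta\varphi(z)\ge\gamma\big(1-4z(S)/u\big)\qquad\text{for all }z.\tag{11}$$

*If $F$ contains $h_0$, $h_1$ and $h_\varphi$, then $Z_F(c^{S,b})\ge\kappa\min\{\theta u,M^2\gamma\}$.*

**Proof.** Let $\mu$ be feasible. By the relation for $h_0$, the outbound and inbound long changeovers have the same total mass $y$. Let $p$ and $p'$ be the sums of $\mu\tau$ over operations within the local and the remote family, respectively. Then $p+p'+2Ty=1$.

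By the relation for $h_1$, the sum of $\mu(\ell_1+\ell_2)$ over inbound changeovers is at least $\Lambda(p'+Ty)$. These operations last $T$, so (1) shows that (7) holds for $\mu$.

For an operation within the local family, $\tau\le\beta$ and

$$\mathcal Ah_\varphi\ge\tau\varepsilon\,\Delta\varphi(z)-C(m\varepsilon)^2.$$

Outbound changeovers have $\mathcal Ah_\varphi\ge-1$, and the remaining operations have $\mathcal Ah_\varphi\ge0$. The total mass of $\mu$ is at most one. Hence (2) and (11) give

$$y\ge\varepsilon\gamma\big(p-4x(S)/u\big)-C(m\varepsilon)^2.$$

If $p\le\frac12$, then (7) gives a cost of at least $\Lambda T/4$. This suffices because $\gamma\le\Delta\varphi(0)\le M$. If $x(S)\ge u/16$, the cost is at least $\theta u/16$. Otherwise $y\ge\varepsilon\gamma/8$, because $m^2\varepsilon\le M^{-4}$, and (7) gives a cost of at least $\Lambda M^2\gamma/8$. ■

**Proof of Theorem 3.**

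(a) Let $F$ be spanned by $h_1$ and by the $h_\varphi$ with $\varphi=\prod_{j\in J}\mathbf 1\{z_j>0\}$ and $|J|\le d$. We use the Chebyshev construction of Nisan and Szegedy (1994). Given $S$, put $d'=\min\{d,\lfloor\sqrt{|S|}\rfloor\}$ and

$$\psi(r)=\sin^2\big(d'\arcsin\sqrt{r/|S|}\big).$$

This is a polynomial of degree $d'$ with values in $[0,1]$ on $[0,|S|]$. Markov's inequality, applied to $\psi-\frac12$, gives $|\psi'|\le d'^2/|S|$ there. Also $\psi(0)=0$. Since

$$d'/\sqrt{|S|}\le d'\arcsin(1/\sqrt{|S|})\le\pi/2,$$

we have $\psi(1)\ge d'^2/(3|S|)$.

Let $\varphi(z)$ be $\psi$ evaluated at the number of nonempty queues in $S$. Then $h_\varphi\in F$. Its drift is at least $d'^2/3$ when $z(S)=0$, and at least $-d'^2$ everywhere. So (11) holds with $u=1$ and $\gamma=d'^2/3$. By Lemma 5 and Proposition 1, the gap is at most $C|S|/d'^2\le CM/d^2$.

(b) Put $\delta=1/(1+k^{-1}\ln M)$. For $0\le r<k$, define $\varphi_r(0)=0$ and

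$$\varphi_r(z)-\varphi_r(z-1)=\frac{\delta}{\max\{M^{r/k},z\}}\qquad\text{for }1\le z\le M^{(r+1)/k},$$

with zero increments afterwards. Comparison with an integral gives $\varphi_r\le1$. Let $F$ be spanned by $h_0$, $h_1$, the $h_{\varphi_r}$, and $h_\varphi$ for $\varphi=\mathbf 1\{z>0\}$.

Suppose that $u=b\sqrt\delta\ge1$, and choose $r$ with $M^{r/k}\le u\le M^{(r+1)/k}$. Since $z<u/4$ implies $z+1\le u$, the function $\varphi_r$ satisfies (11) with $\gamma=\delta/u$. If instead $b\sqrt\delta<1$, use $\mathbf 1\{z>0\}$ with $u=\gamma=1$.

In both cases Lemma 5 gives $Z_F(c^b)\ge\kappa\sqrt\delta\,M^2/b$. Proposition 1 completes the proof. ■

## 8 Conclusions

Without changeover times, $O(n^2)$ equilibrium relations on the state give the exact optimal cost. With changeover times, even a constant factor for all cost vectors can require $2^{\Omega(\sqrt n)}$ of them, at any fixed load and whatever moment inequalities are added.

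These are worst-case bounds on the number of relations of the form (2). They do not cover relations chosen for one cost vector, constraints valid only for static policies, or convex descriptions obtained by other means. The remark in Section 3 exhibits one such means. Counters of recent arrivals carry no extra information about the future, yet on our cost vectors they reduce the number of relations from exponential to quadratic. We leave open whether some system requires $2^{\Omega(n)}$ relations on the state, and whether the factor $\log\log T$ in Theorem 2 can be removed.

## References

[1] Bertsimas, D. and Niño-Mora, J. (1999). Optimization of multiclass queueing networks with changeover times via the achievable region approach: Part I, the single-station case. *Math. Oper. Res.* **24** 306–330. Equation numbers refer to the July 1998 version.

[2] Bertsimas, D., Paschalidis, I. C. and Tsitsiklis, J. N. (1994). Optimization of multiclass queueing networks: Polyhedral and nonlinear characterizations of achievable performance. *Ann. Appl. Probab.* **4** 43–75.

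[3] Bertsimas, D., Paschalidis, I. C. and Tsitsiklis, J. N. (1995). Branching bandits and Klimov's problem: Achievable region and side constraints. *IEEE Trans. Automat. Control* **40** 2063–2075.

[4] Boxma, O. J., Levy, H. and Weststrate, J. A. (1991). Efficient visit frequencies for polling tables: Minimization of waiting cost. *Queueing Syst.* **9** 133–162.

[5] Braun, G., Fiorini, S., Pokutta, S. and Steurer, D. (2015). Approximation limits of linear programs (beyond hierarchies). *Math. Oper. Res.* **40** 756–772.

[6] de Farias, D. P. and Van Roy, B. (2003). The linear programming approach to approximate dynamic programming. *Oper. Res.* **51** 850–865.

[7] Fuhrmann, S. W. and Cooper, R. B. (1985). Stochastic decompositions in the $M/G/1$ queue with generalized vacations. *Oper. Res.* **33** 1117–1129.

[8] Hu, Y., Dong, J. and Perry, O. (2022). Asymptotic optimality of the binomial-exhaustive policy for polling systems with large switchover times. *Ann. Appl. Probab.* **32**. arXiv:2005.08840.

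[9] Klimov, G. P. (1974). Time sharing service systems I. *Theory Probab. Appl.* **19** 532–551.

[10] Kuntz, J., Thomas, P., Stan, G.-B. and Barahona, M. (2019). Rigorous bounds on the stationary distributions of the chemical master equation via mathematical programming. arXiv:1702.05468.

[11] Lan, W.-M. and Olsen, T. L. (2006). Multiproduct systems with both setup times and costs: Fluid bounds and schedules. *Oper. Res.* **54** 505–522.

[12] Morrison, J. R. and Kumar, P. R. (1999). New linear program performance bounds for queueing networks. *J. Optim. Theory Appl.* **100** 575–597.

[13] Nisan, N. and Szegedy, M. (1994). On the degree of Boolean functions as real polynomials. *Comput. Complexity* **4** 301–313.

[14] Papadimitriou, C. H. and Tsitsiklis, J. N. (1999). The complexity of optimal queuing network control. *Math. Oper. Res.* **24** 293–305.

[15] Razborov, A. A. (2003). Quantum communication complexity of symmetric predicates. *Izv. Math.* **67** 145–159.

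[16] Russo, D. and Van Roy, B. (2013). Eluder dimension and the sample complexity of optimistic exploration. *Advances in Neural Information Processing Systems* **26**.

[17] Veatch, M. H. (2015). Approximate linear programming for networks: Average cost bounds. *Comput. Oper. Res.* **63** 32–45.

[18] Yannakakis, M. (1991). Expressing combinatorial optimization problems by linear programs. *J. Comput. System Sci.* **43** 441–466.
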